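\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{lem}{{\sc Lemma}}[section]
\newtheorem{maintheo}{{\sc Theorem}}
\newtheorem{maincor}[maintheo]{{\sc Corollary}}
\newtheorem{mainprop}{{\sc Proposition}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\vcal}{\mathcal{V}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathbb{T}}}
\allowdisplaybreaks

\title[Optimal quantum variance on the sphere]{Optimal quantum variance of random bases of spherical harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to constants, how small the quantum variance of a random orthonormal basis of complex degree $N$ spherical harmonics on $S^2$ can be, when the law of the basis is arbitrary and the observable is a function in the unit ball of $H^s(S^2)$, $s\ge0$. For every law, some such function has expected variance at least $c_sN^{-s-3/2}$. We construct one law that attains this rate for all $s \ge 0$, whereas Haar measure gives $N^{-1}$. For every element $\psi$ of our bases, the density $|\psi|^2$ integrates all polynomials of degree at most $c\sqrt N$ exactly. We also show that the least $L^2$ cap discrepancy of $|\psi|^2$, over normalized harmonics of degree $N$, has order $N^{-1}$, and that an entire orthonormal basis attains this order.
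\end{abstract}

\maketitle

\section{Introduction}

Let $S^2$ be the round sphere with area normalized to one. For $N \ge 1$, let $\hcal_N$ be the space of complex spherical harmonics of degree $N$, whose dimension is $d=2N+1$. An orthonormal basis $\{\psi_{N,k}\}_{k=-N}^N$ of $\hcal_N$ differs from the standard basis $\{Y_N^\alpha\}$ by a unitary matrix, so a random basis is specified by a probability measure $\mu_N$ on $\mathrm U(d)$. The quantum variance of the basis with respect to a pseudo-differential operator $A\in\Psi^0(S^2)$ is
\begin{equation}\label{eqn:variance}
X_N^A=\frac1d\sum_{k=-N}^N\lvert\langle A\psi_{N,k},\psi_{N,k}\rangle-\omega(A)\rvert^2,
\end{equation}
where $\omega(A)$ is the Liouville average of the principal symbol. If $A$ is multiplication by $f$, then $\omega(A)=\int f$ and we write $X_N^f$. This makes sense for all $f\in L^2(S^2)$.

Zelditch \cite{Z} proved that Haar distributed bases are almost surely quantum ergodic, and VanderKam \cite{V} proved that they are quantum uniquely ergodic. Chang \cite{C} replaced Haar measure by the law of the eigenvectors of a generalized Wigner matrix. Relying on \cite{BY}, he obtained $\E X_N^A=O(N^{-\varepsilon_0})$ for some $\varepsilon_0>0$, with $k$ restricted to a set of density one. Eigenstate thermalization has since given every $\varepsilon_0<1$ for Wigner matrices \cite{CES1}; see \cite{ADXY} for an extension to variance profiles. The central limit theorem of \cite{CES2} shows that standard Wigner matrices cannot pass the exponent $1$. Neither can Haar measure, for which $\E X_N^f\asymp N^{-1}$ whenever the even part of $f$ is nonconstant, however smooth $f$ is (see \eqref{eqn:haar}).

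We ask how far the exponent $\varepsilon_0$ can be raised when the class of measures $\mu_N$ is enlarged without restriction. The answer is $3/2$ for functions in $L^2$, and $s+3/2$ for functions in $H^s$. Write $f_\ell$ for the component of $f$ in $\hcal_\ell$, and put $\|f\|_{H^s}^2=\sum_\ell(1+\ell)^{2s}\|f_\ell\|^2$.

\begin{maintheo}\label{theo:lower}
There are absolute constants $c,K>0$ such that every unit vector $\psi\in\hcal_N$, $N\ge1$, satisfies
\begin{equation}\label{eqn:lower}
\sum_{1\le\ell\le K\sqrt N}\big\|(|\psi|^2)_\ell\big\|^2\ge cN^{-1/2}.
\end{equation}
Consequently, for every $s\ge0$ and every probability measure $\mu_N$ on $\mathrm U(d)$, there is a real polynomial $f$ with $\|f\|_{H^s}=1$ and
\[
\E X_N^f\ge c_sN^{-s-3/2},
\]
where $c_s>0$ depends only on $s$.
\end{maintheo}

Let $\Pi_N$ be the projection onto $\hcal_N$, and let $\omega_N(A)=d^{-1}\tr(\Pi_NA\Pi_N)$.

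\begin{maintheo}\label{theo:upper}
There are absolute constants $c_0,C>0$ and, for every $N\ge1$, a random orthonormal basis of $\hcal_N$ with the following properties.
\begin{itemize}
\item[(a)] In every realization, $\int f|\psi_{N,k}|^2=\int f$ for all $k$ and all polynomials $f$ of degree at most $c_0\sqrt N$.
\item[(b)] For every $f\in L^2(S^2)$,
\[
\E X_N^f\le CN^{-3/2}\sum_{\ell>c_0\sqrt N}\|f_\ell\|^2.
\]
In particular, $\E X_N^f\le C_sN^{-s-3/2}\|f\|_{H^s}^2$ for every $s\ge0$.
\item[(c)] For every $A\in\Psi^0(S^2)$ and $j\ge1$, in every realization,
\[
\max_k\lvert\langle A\psi_{N,k},\psi_{N,k}\rangle-\omega_N(A)\rvert\le C_{A,j}N^{-j}.
\]
\end{itemize}
\end{maintheo}

Together, the two theorems give
\[
\inf_{\mu_N}\ \sup_{\|f\|_{H^s}\le1}\E X_N^f\asymp_s N^{-s-3/2}\qquad(s\ge0).
\]
The same estimates show how evenly an eigenfunction can spread its mass. Define the $L^2$ cap discrepancy of a unit vector $\psi$ by
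\[
\mathcal D(\psi)^2=\int_{-1}^1\int_{S^2}\bigg|\int_{\{p\,:\,p\cdot q\ge r\}}(|\psi|^2-1)\bigg|^2dq\,dr.
\]

\begin{maincor}\label{cor:disc}
Let $s>1/2$. Every unit vector $\psi\in\hcal_N$ satisfies $\||\psi|^2-1\|_{H^{-s}}\ge c_sN^{-s/2-1/4}$, and $\hcal_N$ has an orthonormal basis all of whose elements satisfy $\||\psi|^2-1\|_{H^{-s}}\le C_sN^{-s/2-1/4}$. Likewise, $\mathcal D(\psi)\ge c/N$ for every unit vector, and $\mathcal D(\psi)\le C/N$ for all elements of some orthonormal basis.
\end{maincor}

For comparison, a Haar random harmonic has $\E\mathcal D(\psi)^2\asymp N^{-1}$.

Several comments are in order. First, the exponent is also sharp for functions that do not depend on $N$. Given any measures $\mu_N$ and any $\delta_N\downarrow0$, Theorem~\ref{theo:lower} and the uniform boundedness principle produce $f\in H^s$ with $\E X_N^f\ge\delta_NN^{-s-3/2}$ for infinitely many $N$. Since \eqref{eqn:lower} concerns individual harmonics, the lower bounds persist when $k$ is restricted to a set of density one as in \cite{C}. As for operators, every basis has $X_N^A\ge|\omega_N(A)-\omega(A)|^2$ by convexity, and part (c) attains this bound up to $O(N^{-\infty})$.

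Second, the closest earlier constructions come from two directions. Han \cite{H} builds individual quantum ergodic harmonics from Gaussian beams with well distributed poles. In quantum information, a vector satisfying the identities of Proposition~\ref{prop:exact} below is called anticoherent of order $t$, after Zimba \cite{Zi}. Such vectors exist for every order \cite{BDGM}, and numerical work indicates a maximal order near $2\sqrt N$; see \cite{DM}. Rudzi\'nski, Burchardt and \.Zyczkowski \cite{RBZ} exhibit anticoherent bases in dimensions up to seven, and suggest that the attainable order for a basis grows with the dimension. Proposition~\ref{prop:exact} confirms this for integer spin. Several of their bases are, like ours, the orbit of one vector under a cyclic group of rotations.

Third, part (a) of Theorem~\ref{theo:upper} is an analogue for eigenbases of the theorem of Bondarenko, Radchenko and Viazovska on spherical designs \cite{BRV}, whose proof also ends with a topological argument. The lower bound for $\mathcal D$ is an analogue of Beck's bound for point sets \cite{B}. Our starting point, a quadratic phase with a badly approximable coefficient, goes back to Hardy and Littlewood \cite{HL}. As in \cite{C}, we decompose operators into Fourier coefficients with respect to rotations about the $z$-axis.

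Finally, our bases are complex valued, as are those of \cite{C}, but they are not constructed from Wigner matrices. We do not know whether real bases attain the same rates, and we do not treat spheres of higher dimension.

Section~\ref{sec:tensor} collects the representation theory that we need. Section~\ref{sec:single} proves the inequality behind Theorem~\ref{theo:lower}. Section~\ref{sec:exact} constructs a one-parameter family of harmonics that are exact in low degrees and whose rotations form bases. Section~\ref{sec:main} controls the remaining degrees by averaging over the parameter, and completes the proofs.

\subsection{Spherical tensor operators}\label{sec:tensor}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $e(\xi)=e^{2\pi i\xi}$ and $\tn\xi=\operatorname{dist}(\xi,\Z)$. Operators on $\hcal_N$ carry the Hilbert--Schmidt inner product and norm, $u\otimes u'$ is the operator $\langle\cdot,u'\rangle u$, and $R_g$ is the action of $g\in\mathrm{SO}(3)$. We abbreviate $Y^\alpha=Y_N^\alpha$ and set
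\[
D=N+\tfrac12,\qquad w(y)=\sqrt{D^2-y^2}.
\]

The following facts are standard; see \cite{E}. With the usual choice of phases, the angular momentum operators satisfy
\[
L_zY^\alpha=\alpha Y^\alpha,\qquad L_+Y^\alpha=w(\alpha+\tfrac12)Y^{\alpha+1},\qquad L_-=L_+^*.
\]
Under conjugation by rotations, $\operatorname{End}(\hcal_N)=\bigoplus_{\ell=0}^{2N}\vcal_\ell$, where $\vcal_\ell$ is irreducible of dimension $2\ell+1$ and contains $L_+^\ell$. We write $B_\ell$ for the component of $B$ in $\vcal_\ell$. The Casimir operator
\begin{equation}\label{eqn:casimir}
\begin{split}
\ccal B&=\sum_{\nu\in\{x,y,z\}}[L_\nu,[L_\nu,B]]\\
&=2N(N+1)B-2L_zBL_z-L_+BL_--L_-BL_+
\end{split}
\end{equation}
equals $\ell(\ell+1)$ on $\vcal_\ell$. For $t \le 2N$, the space $\vcal_{\le t}=\bigoplus_{\ell\le t}\vcal_\ell$ is spanned by the operators $L_\pm^nL_z^j$ with $n+j\le t$. The space $\vcal_\ell$ has an orthonormal basis $\{T_{\ell,n}\}_{|n|\le\ell}$ such that $T_{\ell,n}Y^\alpha$ is a multiple of $Y^{\alpha+n}$ and $T_{\ell,-n}=T_{\ell,n}^*$.

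Schur's lemma gives $\sum_nT_{\ell,n}^*T_{\ell,n}=\frac{2\ell+1}dI$, whence
\begin{equation}\label{eqn:rankone}
\|(u\otimes u')_\ell\|^2\le\frac{2\ell+1}d\|u\|^2\|u'\|^2.
\end{equation}
The Schur orthogonality relations give
\begin{equation}\label{eqn:schur}
\int_{\mathrm{SO}(3)}|\langle R_gBR_g^*,B'\rangle|^2\,dg=\sum_\ell\frac{\|B_\ell\|^2\|B'_\ell\|^2}{2\ell+1},
\end{equation}
and the analogous identity holds for functions on $S^2$. For a unit vector $\psi\in\hcal_N$ we define the rotation invariant quantities
\[
m_\ell(\psi)=\|(\psi\otimes\psi)_\ell\|^2=\sum_{|n|\le\ell}|\langle T_{\ell,n}\psi,\psi\rangle|^2.
\]

\begin{lem}\label{lem:kappa}
The component $(|\psi|^2)_\ell$ vanishes if $\ell>2N$. For $\ell\le2N$ we have $\|(|\psi|^2)_\ell\|^2=\kappa_\ell m_\ell(\psi)$, where $\kappa_\ell=0$ for odd $\ell$ and
\[
\kappa_\ell\asymp\frac N{\ell+1}\bigg(\frac N{2N-\ell+1}\bigg)^{1/2}\quad\text{for even $\ell$.}
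\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The map $f\mapsto\Pi_Nf\Pi_N$ commutes with rotations. It therefore kills $\hcal_\ell$ for $\ell>2N$, and otherwise restricts to $\sqrt{\kappa_\ell}$ times a unitary map $\hcal_\ell\to\vcal_\ell$, for some $\kappa_\ell\ge0$. Its adjoint sends $\psi\otimes\psi$ to $|\psi|^2$. The kernel of $\Pi_N$ is $dP_N(p\cdot q)$, where $P_N$ is the Legendre polynomial, so the Funk--Hecke formula gives $\kappa_\ell=\frac{d^2}2\int_{-1}^1P_N^2P_\ell$. This vanishes for odd $\ell$. For $\ell=2j$, Adams's formula \cite{A} states that
\[
\frac12\int_{-1}^1P_N^2P_{2j}=\frac{A_j^2A_{N-j}}{(2N+2j+1)A_{N+j}},\qquad A_j=4^{-j}\binom{2j}j.
\]
It remains to use $A_j\asymp(j+1)^{-1/2}$.
\end{proof}

A uniformly distributed unit vector satisfies $\E|\langle B\psi,\psi\rangle|^2=\|B\|^2/(d(d+1))$ for traceless $B$. The statements made above about Haar measure therefore follow from
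\begin{equation}\label{eqn:haar}
\E m_\ell=\frac{2\ell+1}{d(d+1)}\quad(\ell\ge1),\qquad \E X_N^f=\frac1{d(d+1)}\sum_{\ell=1}^{2N}\kappa_\ell\|f_\ell\|^2.
\end{equation}

\section{Single harmonic case}\label{sec:single}

By Lemma~\ref{lem:kappa}, the density $|\psi|^2$ detects only the even components of $\psi\otimes\psi$. These add up to an operator of rank at most two, which cannot resemble the identity on any three-dimensional subspace. We test it on subspaces concentrated near a great circle and obtain the following.

\begin{mainprop}\label{prop:lower}
There are absolute constants $c,K>0$ such that every unit vector $\psi\in\hcal_N$ satisfies
\[
\sum_{\substack{2\le\ell<K\sqrt N\\ \ell\text{ even}}}m_\ell(\psi)\ge\frac cN.
\]
\end{mainprop}

To discard high degrees we use a doubling inequality. Its proof is the classical device, due to Wiener, of comparing kernels against a nonnegative function with nonnegative Fourier coefficients.

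\begin{lem}\label{lem:doubling}
Let $\rho$ be a positive semidefinite operator on $\hcal_N$, and let $S(L)=\sum_{\ell<L}\|\rho_\ell\|^2$. Then $S(L)\le C(L/L')^3S(L')$ for $L\ge L'\ge1$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
The function $\Phi(g)=\tr(R_g\rho R_g^*\rho)$ is nonnegative. Let $\chi_\ell(g)=\sum_{|n|\le\ell}\cos n\vartheta$, where $\vartheta\in[0,\pi]$ is the angle of $g$. For a bounded class function $k$, Schur's lemma gives
\[
\int k\Phi=\sum_\ell\hat k(\ell)\|\rho_\ell\|^2,\qquad\hat k(\ell)=\frac1{2\ell+1}\int k\chi_\ell.
\]
Let $\mathcal B_r$ be the set of rotations of angle at most $r$. Its measure is comparable to $r^3$ for $r\le\pi$.

First take $k=k_0*k_0$, where $k_0$ is the uniform probability density on $\mathcal B_{1/L}$. Then $\hat k=\hat k_0^2$ is nonnegative, and it is at least $\cos^21$ for $\ell<L$. Also $k\le CL^3$, and $k$ is supported in $\mathcal B_{2/L}\subset\mathcal B_{2/L'}$. Hence $S(L)\le CL^3\int_{\mathcal B_{2/L'}}\Phi$.

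Next take
\[
k=Z^{-1}\Big(\sum_{0\le j<L'/2}(2j+1)\chi_j\Big)^2,\qquad Z=\sum_{0\le j<L'/2}(2j+1)^2\asymp L'^3.
\]
This is a probability density, so $|\hat k|\le1$. Moreover $\hat k(\ell)=0$ for $\ell\ge L'$, and $k\ge Z\cos^21$ on $\mathcal B_{2/L'}$. Hence $L'^3\int_{\mathcal B_{2/L'}}\Phi\le CS(L')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\rho=\frac12(\psi\otimes\psi+\overline\psi\otimes\overline\psi)$. Transposition with respect to the bilinear form $\int uu'$ commutes with rotations and sends $L_+$ to $-L_+$, so it acts on $\vcal_\ell$ as $(-1)^\ell$. It also sends $\psi\otimes\psi$ to $\overline\psi\otimes\overline\psi$. Thus $\|\rho_\ell\|^2$ equals $m_\ell(\psi)$ for even $\ell$ and vanishes for odd $\ell$. Note that $\rho_0=I/d$.

Let $E=Y^\alpha\otimes Y^\beta$ with $\alpha,\beta\in\{N-2,N-1,N\}$. By \eqref{eqn:casimir}, $\ccal E$ is a sum of at most three rank one operators, each of norm $O(N)$. Applying \eqref{eqn:rankone} to $E$ and to these three operators gives
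\[
\frac{\|E_\ell\|^2}{2\ell+1}\le\frac Cd\min\Big(1,\frac{N^2}{\ell^4}\Big)\qquad(\ell\ge1).
\]
Since $\rho$ has rank at most two, for every $g$ the $3\times3$ matrix
\[
\big(\langle(d\rho-I)R_gY^\alpha,R_gY^\beta\rangle\big)_{N-2\le\alpha,\beta\le N}
\]
has the eigenvalue $-1$. The squared moduli of its entries therefore sum to at least one. Averaging over $g$ by \eqref{eqn:schur}, we obtain
\begin{equation}\label{eqn:ranktwo}
1\le Cd\sum_{\ell\ge1}\|\rho_\ell\|^2\min\Big(1,\frac{N^2}{\ell^4}\Big).
\end{equation}

Let $K\ge1$, and let $\Sigma$ be the sum in the proposition. By Lemma~\ref{lem:doubling},
\begin{align*}
\sum_{\ell\ge K\sqrt N}\|\rho_\ell\|^2\frac{N^2}{\ell^4}&\le\sum_{j\ge0}(2^jK)^{-4}S(2^{j+1}K\sqrt N)\\
&\le\frac CKS(\sqrt N)\le\frac CK\Big(\frac1d+\Sigma\Big).
\end{align*}
Hence \eqref{eqn:ranktwo} yields $1\le Cd\Sigma+C/K$ with $C$ independent of $K$. We conclude by taking $K$ large.
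\end{proof}

\section{Low degree case}\label{sec:exact}

If all coefficients of a unit vector $\psi$ in the standard basis have modulus $d^{-1/2}$, then its rotations $e^{2\pi ikL_z/d}\psi$, $-N\le k\le N$, form an orthonormal basis. So we look for one vector, and may choose only its phases.

Let $\gamma=(\sqrt5-1)/2$, so that
\begin{equation}\label{eqn:golden}
\tn{n\gamma}\ge\frac1{3|n|}\qquad(n\in\Z\setminus\{0\}).
\end{equation}
The function $\Xi(z)=\int_0^z\operatorname{artanh}(y/D)\,dy$ is holomorphic in the strip $|\operatorname{Re}z|<D$, where $|\operatorname{Im}\Xi'|\le\pi/2$. Put $a(z)=\min(|z-D|,|z+D|)$. For real $|x|<D$ we have $a(x)=D-|x|$ and
\begin{equation}\label{eqn:Xi}
\frac1{2a(x)}\le\Xi''(x)\le\frac1{a(x)}.
\end{equation}
For $\lambda\in[0,1]$ and $\theta\colon\{-N,\dots,N\}\to\R$, define
\[
v_{\lambda,\theta}=\sum_{\alpha=-N}^N\exp\big(i\pi\gamma\alpha^2+i\lambda\Xi(\alpha)+i\theta(\alpha)\big)Y^\alpha.
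\]
The quadratic phase cancels everything in low degrees except for boundary terms near $\alpha=\pm N$, and the correction $\theta$ will remove those. The parameter $\lambda$ will be averaged in Section~\ref{sec:main}.

\begin{mainprop}\label{prop:exact}
There is an absolute constant $M_0$ with the following property. If $t\ge1$ is an integer with $M_0t^2\le D$ and $\lambda\in[0,1]$, then there is a real $\theta$ with $\sum_\alpha\theta(\alpha)^2\le1$ such that
\[
\langle Bv_{\lambda,\theta},v_{\lambda,\theta}\rangle=\tr B\quad\text{for all $B\in\vcal_{\le t}$.}
\]
\end{mainprop}

In the rest of this section $M=D/t^2$ is assumed to exceed a large absolute constant. The constants $c,C$ do not depend on $M$.

\subsection{Bounds for Fourier coefficients}

The $n$th Fourier coefficient of an operator $B$ with respect to rotations about the $z$-axis is its $n$th diagonal. We index its entries by midpoints:
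\begin{gather*}
b_n(x)=\langle BY^{x-n/2},Y^{x+n/2}\rangle,\\
x\in\Lambda_n:=\{x\in\Z+n/2:|x|\le N-|n|/2\}.
\end{gather*}
Put $\phi_n(z)=\Xi(z+n/2)-\Xi(z-n/2)$ and $\beta_n=b_ne^{-i\lambda\phi_n}$. Then $Q_B(\theta):=\langle Bv_{\lambda,\theta},v_{\lambda,\theta}\rangle$ is given by
\begin{equation}\label{eqn:Q}
Q_B(\theta)=\sum_n\sum_{x\in\Lambda_n}\beta_n(x)e(-\gamma nx)e^{i\theta(x-n/2)-i\theta(x+n/2)}.
\end{equation}

Let $\wcal$ be the real vector space of Hermitian $B\in\vcal_{\le t}$ with $b_0=0$. For $B\in\wcal$ only the indices $1\le|n|\le t$ occur, $b_{-n}=\overline{b_n}$ on $\Lambda_n$, and
\[
b_n(x)=p_n(x)\prod_{j=1}^{|n|}w\Big(x+j-\frac{|n|+1}2\Big)
\]
for a unique polynomial $p_n$ of degree at most $t-|n|$. Thus $b_n$ and $\beta_n$ extend holomorphically to the strip $|\operatorname{Re}z|<D-|n|/2$, where
\begin{equation}\label{eqn:beta}
|\beta_n(z)|\le e^{\pi|n|/2}|b_n(z)|.
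\end{equation}
Moreover, $b_n^2$ is a polynomial of degree at most $2t$. It has $|n|$ distinct zeros within distance $|n|/2$ of $D$, and the same is true at $-D$. In particular $|b_n(z)|$ is defined for all complex $z$.

We introduce the weight $h(z)=1+t^2(1-z^2/D^2)$. It satisfies $|h|\ge1$ in the strip $|\operatorname{Re}z|\le D$, and for real $|x|\le D$,
\[
1+\frac{a(x)}M\le h(x)\le1+\frac{2a(x)}M,\qquad|h'(x)|\le\frac2M.
\]
We equip $\wcal$ with the norm
\[
\|B\|_*=\max_{1\le|n|\le t}\ \max_{-D\le x\le D}|b_n(x)|h(x)^{-4}.
\]

\begin{lem}\label{lem:growth}
Let $B\in\wcal$ with $\|B\|_*=1$, and let $1\le|n|\le t$. For complex $\zeta$ and $z$,
\begin{align}
|b_n(D\cos\zeta)|&\le(1+2t\lvert\sin\zeta\rvert)^8e^{t\lvert\operatorname{Im}\zeta\rvert},\label{eqn:g1}\\
|b_n(z)|&\le\bigg(\frac{C(a(z)+|n|)}{Mn^2}\bigg)^{|n|/2}\quad\text{if $a(z)\le Mn^2$,}\label{eqn:g2}\\
|b_n(z)|&\le(C/M)^{|n|/2}e^{C\sqrt{a(z)}}.\label{eqn:g3}
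\end{align}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We write the proof for $n\ge1$. We may assume $\operatorname{Im}\zeta\ge0$; put $q=e^{i\zeta}$. The function
\[
q^{2t}\,b_n^2\big(D(q+q^{-1})/2\big)\,\big(1+t(1-q^2)\big)^{-16}
\]
is holomorphic on $|q|\le1$. On $|q|=1$ it has modulus at most one, because there $|1+t(1-q^2)|^2\ge1+4t^2\sin^2\zeta\ge h(D\cos\zeta)$. Since $|1-q^2|\le2\lvert\sin\zeta\rvert$, the maximum principle gives \eqref{eqn:g1}.

For the other two bounds, we may assume by symmetry that $a(z)=|z-D|$. Any complex number can be written as $z'=D\cos\zeta$ with $\lvert\operatorname{Re}\zeta\rvert\le\pi$, and then $|z'-D|=2D\lvert\sin(\zeta/2)\rvert^2\ge2D|\zeta|^2/\pi^2$. The right side of \eqref{eqn:g1} is at most $e^{Ct|\zeta|}$, so
\begin{equation}\label{eqn:g4}
|b_n(z')|\le\exp\big(C\sqrt{|z'-D|/M}\big)\quad\text{for all $z'$.}
\end{equation}
Let $z_1,\dots,z_n$ be the zeros of $b_n^2$ near $D$ described above. By \eqref{eqn:g4}, the polynomial $b_n^2(z')/\prod_j(z'-z_j)$ has modulus at most $e^{Cn}(Mn^2/2)^{-n}$ on the circle $|z'-D|=Mn^2$, hence also inside it. This proves \eqref{eqn:g2}.

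If $a(z)\le Mn^2$, then \eqref{eqn:g3} follows from \eqref{eqn:g2} and the inequality $(y/n)^n\le e^y$, applied with $y=\sqrt{a(z)+n}\le\sqrt{a(z)}+n$. Otherwise it follows from \eqref{eqn:g4}, because
\[
1\le\big(a(z)/(Mn^2)\big)^{n/2}\le M^{-n/2}e^{\sqrt{a(z)}}.\qedhere
\]
\end{proof}

The next lemma, a form of Abel--Plana summation, reduces an oscillatory sum to boundary contributions. There the small factor in \eqref{eqn:g3} can be used.

\begin{lem}\label{lem:osc}
Let $m\ge1$, let $\tn\xi\ge1/(3m)$, and let $2X$ be a positive integer. Let $F$ be holomorphic and of polynomial growth on the closed strip $\lvert\operatorname{Re}z\rvert\le X$, with $|F(\pm X+iy)|\le F_0e^{C_1\sqrt{m+|y|}}$. Then
\[
\bigg|\sum_{x\in\{-X+1/2,\,-X+3/2,\,\dots,\,X-1/2\}}F(x)e(\xi x)\bigg|\le F_0C_2^m,
\]
where $C_2$ depends only on $C_1$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
Adding an integer to $\xi$ does not change the modulus of the sum, so assume $0<\xi<1$. Integrate $F(z)e(\xi z)/(1+e(z-X))$ around the rectangle $\lvert\operatorname{Re}z\rvert\le X$, $\lvert\operatorname{Im}z\rvert\le y_0$. By the residue theorem the result is the sum, up to sign. The horizontal sides contribute nothing as $y_0\to\infty$. On the vertical sides the factor multiplying $F$ has modulus
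\[
\frac{e^{-2\pi\xi y}}{1+e^{-2\pi y}}\le e^{-2\pi\tn\xi|y|}\le e^{-2|y|/m}.
\]
The lemma follows because $C_1\sqrt{m+|y|}\le|y|/m+(C_1+C_1^2)m$.
\end{proof}

\subsection{Fixed point argument}

For $B\in\wcal$ the function $Q_B$ is real. By \eqref{eqn:Q}, its gradient at $\theta=0$ is
\begin{equation}\label{eqn:G}
G_B(\alpha)=i\sum_{1\le|n|\le t}e(-\gamma n\alpha)r_n(\alpha),
\end{equation}
where
\begin{equation}\label{eqn:r}
r_n(\alpha)=\beta_n(\alpha+\tfrac n2)e(-\gamma n^2/2)-\beta_n(\alpha-\tfrac n2)e(\gamma n^2/2).
\end{equation}
Here $\beta_n$ is taken to be zero at the points of $\Z+n/2$ outside $\Lambda_n$.

\begin{lem}\label{lem:three}
Let $B\in\wcal$ with $\|B\|_*=1$. Then, for all real $\theta$,
\begin{gather}
|Q_B(0)|\le CM^{-1/2},\label{eqn:A}\\
\Big|Q_B(\theta)-Q_B(0)-\sum_\alpha G_B(\alpha)\theta(\alpha)\Big|\le C\sum_\alpha h(\alpha)^5\theta(\alpha)^2,\label{eqn:B}\\
\sum_\alpha h(\alpha)^{-5}G_B(\alpha)^2\ge c.\label{eqn:C}
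\end{gather}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
\emph{Step 1: proof of \eqref{eqn:A}.} Apply Lemma~\ref{lem:osc} with $F=\beta_n$, $\xi=-\gamma n$, $m=|n|$ and $X=D-|n|/2-1$. By \eqref{eqn:golden}, \eqref{eqn:beta} and \eqref{eqn:g3}, its hypotheses hold with $F_0=(C/M)^{|n|/2}$. This covers all of $\Lambda_n$ except the two endpoints, where we use \eqref{eqn:g3} directly. Hence
\[
\Big|\sum_{x\in\Lambda_n}\beta_n(x)e(-\gamma nx)\Big|\le(C/M)^{|n|/2}.
\]
Summing over $n\ne0$ gives \eqref{eqn:A}.

\smallskip
\emph{Step 2: proof of \eqref{eqn:B}.} Since $|e^{iy}-1-iy|\le y^2/2$ and $B$ is Hermitian, the left side is at most
\[
2\sum_\alpha\theta(\alpha)^2\sum_{n:\,\alpha+n/2\in\Lambda_n}|b_n(\alpha+n/2)|.
\]
Let $C_3$ be a large absolute constant. If $|n|>C_3h(\alpha)^{1/2}$, then
\[
a(\alpha+n/2)+|n|\le Mh(\alpha)+2|n|\le(C_3^{-2}+2/M)Mn^2,
\]
so $|b_n(\alpha+n/2)|\le2^{-|n|}$ by \eqref{eqn:g2}. For the remaining $O(h(\alpha)^{1/2})$ values of $n$, we have $h(\alpha+n/2)\le Ch(\alpha)$ and so $|b_n(\alpha+n/2)|\le Ch(\alpha)^4$. The inner sum is therefore at most $Ch(\alpha)^5$.

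\smallskip
\emph{Step 3: the cross terms in \eqref{eqn:C}.} Formula \eqref{eqn:r} defines a holomorphic function $r_n$ in the strip $\lvert\operatorname{Re}z\rvert<D-|n|$, which agrees with the sequence $r_n$ at the integers in that strip. In the strip, and also at all integers in $[-N,N]$, we have
\[
|r_n(z)|\le(C/M)^{|n|/2}e^{C\sqrt{a(z)}}.
\]
For $n\ne n'$, apply Lemma~\ref{lem:osc} with $m=|n|+|n'|$, $X=D-m$, $\xi=\gamma(n'-n)$ and
\[
F(z)=h(z)^{-5}r_n(z)\overline{r_{n'}(\overline z)}.
\]
Bounding the $2m$ terms with $|\alpha|>X$ directly, we get
\[
\Big|\sum_\alpha h(\alpha)^{-5}r_n(\alpha)\overline{r_{n'}(\alpha)}e(\gamma(n'-n)\alpha)\Big|\le(C/M)^{(|n|+|n'|)/2}.
\]
Expanding the square of \eqref{eqn:G} now gives
\begin{equation}\label{eqn:diag}
\sum_\alpha h(\alpha)^{-5}G_B(\alpha)^2\ge\sum_n\sum_\alpha h(\alpha)^{-5}|r_n(\alpha)|^2-\frac CM.
\end{equation}

\smallskip
\emph{Step 4: the diagonal terms.} Choose $n\ge1$ and $x_0\in[-D,D]$ attaining the norm. Thus $|b_n(x_0)|=h_0^4\ge1$, where $h_0=h(x_0)$. By \eqref{eqn:diag}, it suffices to show for this $n$ that
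\begin{equation}\label{eqn:goal}
\sum_\alpha h(\alpha)^{-5}|r_n(\alpha)|^2\ge c.
\end{equation}
Since $M$ is large, \eqref{eqn:g2} implies that for some absolute $c_1\in(0,1]$,
\begin{equation}\label{eqn:inside}
a(x_0)\ge c_1Mn^2,\qquad\text{and hence}\qquad h_0\ge c_1n^2.
\end{equation}
On the disc $|z-x_0|\le c_1M/2$ we have $|D^2-z^2|\ge Da(x_0)/2\ge c_1DM/2$. So $\zeta=\arccos(z/D)$ stays within $\sqrt{M/D}=1/t$ of its value at $x_0$, and \eqref{eqn:g1} gives $|b_n|\le Ch_0^4$ on the disc. On the interval $J=[x_0-c_1M/4,\,x_0+c_1M/4]$ we also have $|\phi_n'|\le Cn/a(x_0)\le C/M$, by \eqref{eqn:Xi} and \eqref{eqn:inside}. With Cauchy's estimate for $b_n'$, this yields
\[
|\beta_n'(x)|\le Ch_0^4/M\qquad(x\in J).
\]
All points of $J\cap(\Z+n/2)$ lie in $\Lambda_n$. Choose one of them, $x_1$, with $|x_1-x_0|\le1$. Then $|\beta_n(x_1)|\ge h_0^4/2$.

Suppose first that $n\le M^{1/4}$. Then $x_1+n\in J$. By \eqref{eqn:golden}, $2\lvert\sin\pi\gamma n^2\rvert\ge n^{-2}$. At $\alpha=x_1+n/2$, formula \eqref{eqn:r} therefore gives
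\[
|r_n(\alpha)|\ge h_0^4\Big(\frac1{2n^2}-\frac{Cn}M\Big)\ge\frac{h_0^4}{4n^2}\ge ch_0^3.
\]
As $h(\alpha)\le Ch_0$, this single term proves \eqref{eqn:goal}.

Suppose now that $n>M^{1/4}$. Then $M\le Ch_0^2$ by \eqref{eqn:inside}. Move from $x_1$ away from the origin in steps of length $n$ until leaving $\Lambda_n$, at which point $\beta_n$ is zero. By \eqref{eqn:r}, a step with midpoint $\alpha$ changes $|\beta_n|$ by at most $|r_n(\alpha)|$. The midpoints are distinct integers in $[-N,N]$ with $h(\alpha)\le h(x_1)\le Ch_0$. Their number is at most $a(x_1)+1\le CMh_0\le Ch_0^3$. By the Cauchy--Schwarz inequality,
\[
\frac{h_0^8}4\le Ch_0^3\cdot h_0^5\sum_\alpha h(\alpha)^{-5}|r_n(\alpha)|^2.
\]
This is \eqref{eqn:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Every element of $\vcal_{\le t}$ is the sum of a diagonal matrix and an element of $\wcal+i\wcal$. For diagonal matrices the required identity holds for every $\theta$, because the coefficients of $v_{\lambda,\theta}$ have modulus one. It remains to find a zero of the continuous map
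\[
\mathcal Q\colon\R^d\to\wcal^*,\qquad\mathcal Q(\theta)(B)=Q_B(\theta).
\]
Give $\R^d$ the Euclidean norm $|\theta|_h^2=\sum_\alpha h(\alpha)^5\theta(\alpha)^2$, and give $\wcal^*$ the norm dual to $\|\cdot\|_*$. Let $\mathcal L$ be the derivative of $\mathcal Q$ at $0$. By \eqref{eqn:C}, the adjoint of $\mathcal L$ is bounded below by an absolute constant. By duality, every $y\in\wcal^*$ has a preimage under $\mathcal L$ of norm at most $C\|y\|$. The preimage of least norm, denoted $\mathcal L^+y$, depends linearly on $y$.

Set $\mathcal F(\theta)=-\mathcal L^+(\mathcal Q(\theta)-\mathcal L\theta)$. By \eqref{eqn:A} and \eqref{eqn:B},
\[
|\mathcal F(\theta)|_h\le C_4(M^{-1/2}+|\theta|_h^2)
\]
with $C_4$ absolute. For large $M$, the map $\mathcal F$ therefore preserves the closed ball of radius $2C_4M^{-1/2}\le1$. Brouwer's theorem gives a fixed point $\theta$. Applying $\mathcal L$ to $\theta=\mathcal F(\theta)$ shows that $\mathcal Q(\theta)=0$. Finally, $\sum_\alpha\theta(\alpha)^2\le|\theta|_h^2\le1$.
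\end{proof}

\section{Proof of main theorems}\label{sec:main}

Let $t=\lfloor\sqrt{D/M_0}\rfloor$ and $c_0=M_0^{-1/2}$. For $\lambda\in[0,1]$, let $\theta_\lambda$ be the lexicographically least $\theta$ satisfying the conclusion of Proposition~\ref{prop:exact}; if $t=0$, take $\theta_\lambda=0$. The admissible pairs $(\lambda,\theta)$ form a compact set, so this choice exists and is Borel measurable. The unit vectors $\psi_\lambda=d^{-1/2}v_{\lambda,\theta_\lambda}$ satisfy
\begin{equation}\label{eqn:gap}
m_\ell(\psi_\lambda)=0\qquad(1\le\ell\le c_0\sqrt N).
\end{equation}
We now show that in the other degrees, the average of $m_\ell(\psi_\lambda)$ is not much larger than its Haar value \eqref{eqn:haar}.

\begin{mainprop}\label{prop:average}
Let $\overline m_\ell=\int_0^1m_\ell(\psi_\lambda)\,d\lambda$. Then
\[
N^2\overline m_\ell\le
\begin{dcases}
C\ell\log(2+\ell^2/N)&\text{if $1\le\ell\le N$,}\\
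CN+C\sqrt{N(2N-\ell+1)}\,\log(2N)&\text{if $N<\ell\le2N$.}
\end{dcases}
\]
\end{mainprop}

\subsection{Averaging a single Fourier coefficient}

For $1\le n\le2N$ and a function $\tau$ on $\Lambda_n$, define
\[
\ecal(\tau)=\sum_{x,\,x+1\in\Lambda_n}a(x)|\tau(x+1)-\tau(x)|^2+\sum_{x\in\Lambda_n}\frac{n^2}{a(x)}|\tau(x)|^2.
\]
The next lemma combines Gallagher's Plancherel argument \cite{G} with summation by parts.

\begin{lem}\label{lem:sieve}
For $1\le n\le2N$ and $\xi\in\R\setminus\Z$,
\[
\int_0^1\Big|\sum_{x\in\Lambda_n}\tau(x)e(\xi x)e^{-i\lambda\phi_n(x)}\Big|^2d\lambda\le\frac Cn\min\bigg(N\sum_x|\tau(x)|^2,\ \frac{\ecal(\tau)}{\tn\xi^2}\bigg).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
Put $\delta(x)=n/a(x)$. On $\Lambda_n$ we have $a(x)\ge(n+1)/2$, with equality at the endpoints. Thus $n/D\le\delta\le2$, neighboring values of $\delta$ are comparable, and $\delta\ge1$ at the endpoints. For $x,x+1\in\Lambda_n$, let
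\[
\Delta(x)=\phi_n(x+1)-\phi_n(x)=\int_0^1\int_{-n/2}^{n/2}\Xi''(x+y+y')\,dy'\,dy.
\]
On the domain of integration, $a(x+y+y')\le3a(x)$. If $a(x)\ge3n$, then also $a(x+y+y')\ge a(x)/2$. So \eqref{eqn:Xi} gives
\[
\Delta(x)\ge\delta(x)/6,\qquad\min(1,\Delta(x))\le3\delta(x).
\]
The first inequality implies
\begin{equation}\label{eqn:window}
\sum_{x\in\Lambda_n:\,|\phi_n(x)-y|\le1}\delta(x)\le C\qquad(y\in\R).
\end{equation}

Let $\eta(y)=\max(0,1-|y|)$ and $\tau_y(x)=\tau(x)\eta(y-\phi_n(x))$. The Fourier transform of $\eta$ is bounded below on $[0,1]$. By Plancherel's theorem, the integral in the lemma is at most
\begin{equation}\label{eqn:gallagher}
C\int_\R\Big|\sum_{x\in\Lambda_n}\tau_y(x)e(\xi x)\Big|^2dy.
\end{equation}
By \eqref{eqn:window} and Cauchy--Schwarz, the integrand is at most $C\sum_x|\tau_y(x)|^2/\delta(x)$. Integrating in $y$ gives the first bound.

For the second bound, let $x_\pm$ be the endpoints of $\Lambda_n$. Summation by parts, followed by Cauchy--Schwarz and \eqref{eqn:window}, bounds the integrand in \eqref{eqn:gallagher} by
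\[
\frac C{\tn\xi^2}\bigg(\sum_\pm|\tau_y(x_\pm)|^2+\sum_{x,\,x+1\in\Lambda_n}\frac{|\tau_y(x+1)-\tau_y(x)|^2}{\delta(x)}\bigg).
\]
We have $\int|\tau_y(x_\pm)|^2dy\le\delta(x_\pm)|\tau(x_\pm)|^2$. Since $\eta$ is Lipschitz with compact support, we also have
\[
\int|\tau_y(x+1)-\tau_y(x)|^2dy\le C|\tau(x+1)-\tau(x)|^2+C\delta(x)^2|\tau(x)|^2.
\]
Hence \eqref{eqn:gallagher} is at most $C\tn\xi^{-2}\ecal(\tau)/n$.
\end{proof}

\begin{lem}\label{lem:energy}
Let $1\le n\le N$, and let $T$ be an operator supported on the $n$th diagonal, with entries $\tau(x)$, $x\in\Lambda_n$. Then $\ecal(\tau)\le CN^{-1}\langle\ccal T,T\rangle$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Extend $\tau$ by zero. For $y\in\Lambda_{n-1}$, put $w_\pm=w(y\pm n/2)$ and $\tau_\pm=\tau(y\pm1/2)$, and define
\[
E_1(y)=w_+\tau_--w_-\tau_+,\qquad E_2(y)=w_+\tau_+-w_-\tau_-.
\]
These are the entries of $[L_+,T]$ and $[L_-,T]$ respectively, with $E_1$ vanishing at the endpoints of $\Lambda_{n-1}$. Thus
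\[
\langle\ccal T,T\rangle=\frac12\sum_y\big(|E_1(y)|^2+|E_2(y)|^2\big)+n^2\sum_x|\tau(x)|^2.
\]
Since $a(y)\ge n/2$ and $n\le D$, we have
\[
Da(y)\le w_+^2+w_-^2=2(D^2-y^2-n^2/4)\le4Da(y).
\]
The identity $E_2-E_1=(w_++w_-)(\tau_+-\tau_-)$ now bounds the first sum in $\ecal(\tau)$ as required.

In the second sum, the terms with $|x|<D/2$ contribute at most $2n^2D^{-1}\sum|\tau|^2$. For $|x|\ge D/2$, take $y=x+\frac12\operatorname{sgn}x\in\Lambda_{n-1}$ and use the appropriate one of the identities
\[
w_+E_1+w_-E_2=-2ny\,\tau_-,\qquad w_-E_1+w_+E_2=-2ny\,\tau_+.
\]
It gives $n^2D^2|\tau(x)|^2\le4Da(x)(|E_1(y)|^2+|E_2(y)|^2)$. Dividing by $D^2a(x)$ and summing over $x$ completes the proof.
\end{proof}

\subsection{Summation over Fourier coefficients}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Let $\psi_\lambda^0=d^{-1/2}v_{\lambda,0}$. Since $\|\psi_\lambda-\psi_\lambda^0\|^2\le1/d$, inequality \eqref{eqn:rankone} gives
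\[
m_\ell(\psi_\lambda)\le2m_\ell(\psi_\lambda^0)+C\ell/N^2.
\]
For $\ell\ge1$ the operator $T_{\ell,0}$ is diagonal and traceless, so it does not contribute to $m_\ell(\psi_\lambda^0)$. Therefore
\begin{equation}\label{eqn:reduce}
N^2\overline m_\ell\le C\ell+C\sum_{n=1}^\ell I_n,\qquad I_n=\int_0^1|\langle T_{\ell,n}v_{\lambda,0},v_{\lambda,0}\rangle|^2d\lambda.
\end{equation}
By \eqref{eqn:Q}, $I_n$ is the integral in Lemma~\ref{lem:sieve}, with $\xi=-\gamma n$ and with $\tau$ the sequence of entries of $T_{\ell,n}$. Note that $\sum|\tau|^2=1$.

Let $\xi_n$ denote either of the sequences $-\gamma n$ and $\frac12-\gamma n$. By \eqref{eqn:golden}, the points $\xi_n$ with $R\le n<2R$ are at distance at least $c/R$ modulo one from each other and from $0$. Hence, for $R\ge1$ and $\varepsilon>0$,
\begin{equation}\label{eqn:count}
\begin{split}
\sum_{R\le n<2R}\frac Nn\min\bigg(1,\frac{\varepsilon^2}{\tn{\xi_n}^2}\bigg)&\le\frac{CN}R\sum_{j\ge1}\min\Big(1,\frac{R^2\varepsilon^2}{j^2}\Big)\\
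&\le CN\varepsilon\min(1,R\varepsilon).
\end{split}
\end{equation}

Suppose that $\ell\le N$. Lemma~\ref{lem:energy} gives $\ecal(\tau)\le C\ell^2/N$. By Lemma~\ref{lem:sieve} and \eqref{eqn:count} with $\varepsilon=\ell/N$, the block $R\le n<2R$ contributes at most $C\ell\min(1,R\ell/N)$ to \eqref{eqn:reduce}. Summing over powers of two $R\le\ell$ proves the first case.

Suppose that $\ell>N$, and put $\ell'=\sqrt{N(2N-\ell+1)}$. The first bound of Lemma~\ref{lem:sieve} shows that the terms with $n>N$ contribute $O(N)$ in total. For $n\le N$, write $T=T_{\ell,n}$ and $\widetilde T=Te^{i\pi L_z}$. The entries of $\widetilde T$ are $\tilde\tau(x)=(-1)^{x-n/2}\tau(x)$. Because $e^{i\pi L_z}$ anticommutes with $L_\pm$, formula \eqref{eqn:casimir} gives
\[
\langle\ccal T,T\rangle+\langle\ccal\widetilde T,\widetilde T\rangle=4N(N+1)-\sum_x(4x^2-n^2)|\tau(x)|^2.
\]
Consequently
\[
\langle\ccal\widetilde T,\widetilde T\rangle\le4N(N+1)-\ell(\ell+1)+n^2\le4\ell'^2+n^2,
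\]
and Lemma~\ref{lem:energy} yields $\ecal(\tilde\tau)\le C(\ell'+n)^2/N$. Now $I_n$ is also the integral in Lemma~\ref{lem:sieve} for $\tilde\tau$ and $\xi=\frac12-\gamma n$. By \eqref{eqn:count} with $\varepsilon=(\ell'+R)/N$, the terms with $R\le n<2R$ and $n\le N$ contribute at most $C(\ell'+R)$. Summing over powers of two $R\le N$ proves the second case.
\end{proof}

\subsection{Conclusion of the argument}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
By Lemma~\ref{lem:kappa}, $\kappa_\ell\ge c\sqrt N$ for even $\ell\le\min(K\sqrt N,2N)$. So \eqref{eqn:lower} follows from Proposition~\ref{prop:lower}.

Let $f^{(1)},\dots,f^{(p)}$ be a real orthonormal basis of $\bigoplus_{1\le\ell\le K\sqrt N}\hcal_\ell$. Then $p\le CN$. For every orthonormal basis of $\hcal_N$, applying \eqref{eqn:lower} to each element gives $\sum_iX_N^{f^{(i)}}\ge cN^{-1/2}$. Hence $\E X_N^{f^{(i)}}\ge cN^{-3/2}$ for some $i$. Since $\|f^{(i)}\|_{H^s}^2\le C_sN^s$, normalizing this function finishes the proof.
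\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
Let $\lambda\in[0,1]$ and $g\in\mathrm{SO}(3)$ be independent and uniformly distributed. Our random orthonormal basis is
\[
\psi_{N,k}=R_g\,e^{2\pi ikL_z/d}\,\psi_\lambda,\qquad-N\le k\le N.
\]
Each element is a rotation of $\psi_\lambda$, so $m_\ell(\psi_{N,k})=m_\ell(\psi_\lambda)$. Part (a) follows from \eqref{eqn:gap} and Lemma~\ref{lem:kappa}.

Lemma~\ref{lem:kappa} and Proposition~\ref{prop:average} give
\begin{equation}\label{eqn:final}
\kappa_\ell\overline m_\ell\le
\begin{dcases}
\frac{C\log(2+\ell^2/N)}N&\text{if $1\le\ell\le N$,}\\
\frac C{\sqrt{N(2N-\ell+1)}}+\frac{C\log(2N)}N&\text{if $N<\ell\le2N$.}
\end{dcases}
\end{equation}
In both ranges, $\kappa_\ell\overline m_\ell/(2\ell+1)\le CN^{-3/2}$ when $\ell>c_0\sqrt N$. Averaging over $g$ by the analogue of \eqref{eqn:schur} for functions, and using \eqref{eqn:gap}, we find
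\[
\E X_N^f=\sum_{c_0\sqrt N<\ell\le2N}\frac{\kappa_\ell\overline m_\ell}{2\ell+1}\|f_\ell\|^2.
\]
This proves (b).

For (c), let $B=\Pi_NA\Pi_N$. The angular momentum operators commute with $\Pi_N$, and their iterated commutators with $A$ lie in $\Psi^0(S^2)$. So $\ccal^jB$ is bounded in operator norm uniformly in $N$, and $\|\ccal^jB\|\le C_{A,j}\sqrt d$. By \eqref{eqn:gap} and Cauchy--Schwarz,
\[
|\langle A\psi_{N,k},\psi_{N,k}\rangle-\omega_N(A)|\le\Big(\sum_{\ell>c_0\sqrt N}\|B_\ell\|^2\Big)^{1/2}\le(c_0^2N)^{-j}C_{A,j}\sqrt d.
\]
Since $j$ is arbitrary, (c) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
The lower bound for the $H^{-s}$ norm is immediate from \eqref{eqn:lower}. For $s>1/2$, \eqref{eqn:gap} and \eqref{eqn:final} give
\begin{align*}
\int_0^1\big\||\psi_\lambda|^2-1\big\|_{H^{-s}}^2\,d\lambda&\le\frac CN\sum_{\ell>c_0\sqrt N}\frac{\log(2+\ell^2/N)}{\ell^{2s}}+\frac{C\log(2N)}{N^{2s}}\\
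&\le C_sN^{-s-1/2}.
\end{align*}
Choose $\lambda$ for which the integrand does not exceed this bound. The rotations $e^{2\pi ikL_z/d}\psi_\lambda$ form the required basis.

Finally, the Funk--Hecke formula and the identity $(2\ell+1)\int_r^1P_\ell=P_{\ell-1}(r)-P_{\ell+1}(r)$ show that
\[
\mathcal D(\psi)^2=\sum_{\ell\ge1}\frac{\|(|\psi|^2)_\ell\|^2}{2(2\ell+1)^2}\Big(\frac1{2\ell-1}+\frac1{2\ell+3}\Big)\asymp\big\||\psi|^2-1\big\|_{H^{-3/2}}^2.
\]
The assertions about $\mathcal D$ are therefore the case $s=3/2$.
\end{proof}

\end{document}
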